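# A Short Convergence Proof for Proximal-Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit Proximal-Tracking, the algorithm of Falsone and Prandini by which the agents of a network minimize a sum of convex costs over the intersection of their closed convex constraint sets. We give a short proof that, for every constant penalty parameter, the local estimates converge to a common minimizer and the local subgradients converge as well. The hypotheses are those of the original analysis: a minimizer exists, the relative interiors of the sets intersect, and the graph is fixed, undirected and connected, with a symmetric, doubly stochastic, positive semi-definite weight matrix. A change of variables and one inner product show that the algorithm iterates a firmly nonexpansive map in the Euclidean norm. A two-agent periodic orbit shows that the semi-definiteness hypothesis cannot simply be deleted.

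*Key words:* Distributed Optimization; Proximal Algorithm; Gradient-Tracking; Firmly Nonexpansive Maps.

## 1 Introduction

Networked devices often have to agree on one decision while keeping their costs and constraints private. Algorithms for this task interleave local optimization with averaging among neighbors. The interplay of the two mechanisms is what usually makes their analysis long.

In this paper we consider Proximal-Tracking [3], a proximal counterpart of the gradient-tracking method of [7] and the basis of the constraint-coupled scheme in [4]. Its convergence theorem [3, Theorem 1] allows non-smooth convex costs, unbounded agent-dependent constraints and any constant penalty parameter. The original proof treats network averages and consensus errors separately. It recombines them in a block-matrix Lyapunov function, certified through Schur complements, and identifies the limit by an argument on function values.

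Later work has related the algorithm to primal-dual schemes. It is observed in [6] that Proximal-Tracking is an instance of the approximate method of multipliers of [14], a framework that provides $O(1/k)$ bounds on cost and feasibility errors. Proximal methods of EXTRA type [12] are analyzed in [5, 13], where the matrix corresponding to our $W^2$ is required to be positive definite.

The closest work is that of Yuan and Xiao [15], who study linear rates and quote convergence itself from [3]. They put the algorithm in EXTRA form [15, Lemma 4] and prove a descent inequality [15, Lemma 6]. Completing that inequality with a subsequence argument is the simplest earlier route to convergence that we know of. It uses a norm weighted by $2W-W^2$, where $W$ is the consensus matrix, and a set-valued operator containing $(2W-W^2)^{-1}$. It is carried out for zero initial conditions and $W\succ0$. This excludes singular matrices covered by [3], such as uniform weights on the complete graph.

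We show that, in suitable coordinates, one iteration of Proximal-Tracking is

$$(\boldsymbol\xi,\boldsymbol y)\mapsto\big(W\boldsymbol x,\ \boldsymbol y-(I-W)\boldsymbol x\big),\qquad \boldsymbol x=\operatorname{prox}\big(W\boldsymbol\xi+(I-W)\boldsymbol y\big),$$

and that this map is firmly nonexpansive when $0\preceq W\preceq I$. The resulting proof has the following features:

1. its only estimate is the sign of *one inner product*, with no weighted norm, matrix inverse or matrix square root;
2. it involves no network averages, consensus errors or function values, and it passes to the limit only through a continuous single-valued map;
3. singular $W$ and arbitrary initial estimates and subgradients need no separate treatment.

Several ingredients are borrowed. Summing the tracking recursion to obtain a dual variable is the device of [12], applied to this algorithm in [6, 15]. Keeping only $W\boldsymbol x_k$ in the state follows the reduction of degenerate proximal point methods in [2]. The last step is the classical argument for firmly nonexpansive iterations [1, 8, 10], which we write out. Our contribution is the explicit map and the direct proof it permits. The only results we import are textbook facts from [9], stated in Section 2.2.

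One point about the hypotheses needs care. In the authors' manuscript of [3], to which our pointers refer, Theorem 1 lists Assumptions 1–4. Positive semi-definiteness is imposed earlier, as Assumption 5, and is used in the proof. The shorter list has been read literally [6, footnote 4], but we show that the statement is then false. We therefore prove the theorem under all five assumptions.

The paper is organized as follows. Section 2 fixes the setting. Section 3 recalls the algorithm and proves its convergence. Section 4 presents the periodic example, and Section 5 concludes.

**Notation** We write $\partial f$ for the subdifferential of $f$, $\mathcal I_X$ for the indicator function of a set $X$, and $\operatorname{relint}(X)$ for its relative interior. The symbols $\mathbb 1$, $I$, $\otimes$ and $\|\cdot\|$ stand for the all-ones vector, the identity matrix, the Kronecker product and the Euclidean norm. A bold letter stacks the vectors of all agents, as in $\boldsymbol x=[x_1^\top\cdots x_N^\top]^\top$.

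## 2 Preliminaries

This section collects the assumptions, numbered as in [3], and the convex analysis that we need.

### 2.1 Optimization Problem and Assumptions

Agent $i\in\{1,\dots,N\}$ holds a cost $f_i:\mathbb R^n\to\mathbb R$ and a set $X_i\subseteq\mathbb R^n$. With $\varphi_i=f_i+\mathcal I_{X_i}$, the agents' common problem is

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N\varphi_i(x).\tag{$\mathcal P$}$$

**Assumption 1 (Convexity)** *Every $f_i$ is convex, every $X_i$ is closed and convex, and $\bigcap_i\operatorname{relint}(X_i)\neq\emptyset$.* □

**Assumption 2 (Solvability)** *The minimum in $\mathcal P$ is attained.* □

### 2.2 Proximal Map

Fix $c>0$ and let $\boldsymbol\varphi(\boldsymbol x)=\sum_i\varphi_i(x_i)$. Under Assumption 1 this function is closed, proper and convex, and $\partial\boldsymbol\varphi(\boldsymbol x)=\partial\varphi_1(x_1)\times\cdots\times\partial\varphi_N(x_N)$.

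By [9, Theorem 31.5], for each $\boldsymbol s$ the function $\boldsymbol\varphi(\boldsymbol x)+\frac1{2c}\|\boldsymbol x-\boldsymbol s\|^2$ has a unique minimizer $\operatorname{prox}(\boldsymbol s)$, and

$$\boldsymbol x=\operatorname{prox}(\boldsymbol s)\iff \boldsymbol s-\boldsymbol x\in c\,\partial\boldsymbol\varphi(\boldsymbol x).\tag{1}$$

If $\boldsymbol x=\operatorname{prox}(\boldsymbol s)$ and $\boldsymbol x'=\operatorname{prox}(\boldsymbol s')$, adding the two subgradient inequalities supplied by (1) gives

$$(\boldsymbol x-\boldsymbol x')^\top\big[(\boldsymbol s-\boldsymbol s')-(\boldsymbol x-\boldsymbol x')\big]\ge0.\tag{2}$$

Finally, the subdifferential of a sum of proper convex functions is the sum of their subdifferentials whenever the relative interiors of their domains intersect [9, Theorem 23.8]. Hence

$$x\text{ solves }\mathcal P\iff \text{some }\boldsymbol v\in\partial\boldsymbol\varphi(\mathbb 1\otimes x)\text{ satisfies }\textstyle\sum_i v_i=0.\tag{3}$$

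### 2.3 Distributed Computation Framework

The agents are the nodes of a fixed graph, with a self-loop at each node. They weigh their neighbors' data according to a matrix $\mathcal W=(w_{ij})$.

**Assumption 3 (Connectivity)** *The graph is undirected and connected.* □

**Assumption 4 (Weights)** *$\mathcal W$ is symmetric and doubly stochastic, its entries lie in $[0,1)$, and $w_{ij}>0$ exactly when $(i,j)$ is an edge.* □

**Assumption 5 (Semi-definiteness)** *$\mathcal W\succeq0$.* □

We set $W=\mathcal W\otimes I_n$ and $L=I-W$. Both matrices are symmetric.

## 3 Convergence of Proximal-Tracking

We first recall the algorithm and its convergence theorem, and then develop the proof.

### 3.1 Algorithm and Main Result

Agent $i$ maintains an estimate $x_{i,k}$, a subgradient $v_{i,k}$ and a tracker $g_{i,k}$.

---

**Algorithm 1** Proximal-Tracking [3]

**Initialization:** any $x_{i,0},v_{i,0}\in\mathbb R^n$, and $g_{i,0}=v_{i,0}$.

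**For** $k=0,1,\dots$ **do**

1. $\xi_{i,k}=\sum_jw_{ij}x_{j,k}$ and $\gamma_{i,k}=\sum_jw_{ij}g_{j,k}$
2. $x_{i,k+1}=\operatorname{argmin}_{x\in X_i}\big\{f_i(x)+(\gamma_{i,k}-v_{i,k})^\top x+\frac1{2c}\|x-\xi_{i,k}\|^2\big\}$
3. $v_{i,k+1}=\frac1c(\xi_{i,k}-x_{i,k+1})+v_{i,k}-\gamma_{i,k}$
4. $g_{i,k+1}=\gamma_{i,k}+v_{i,k+1}-v_{i,k}$

---

**Theorem 1 (Optimality, [3])** *Let Assumptions 1–5 hold and let $c>0$. For every initialization of Algorithm 1 there is a solution $x^\star$ of $\mathcal P$ such that, for all $i$, $x_{i,k}\to x^\star$ and $v_{i,k}$ converges to an element of $\partial\varphi_i(x^\star)$.* □

### 3.2 Algorithm Analysis

The assumptions of Theorem 1 are in force throughout this subsection.

#### 3.2.1 Properties of the Consensus Matrix

The network enters the analysis only through the following standard facts.

**Lemma 1 (Consensus Matrix)** *We have*

$$\ker L=\{\mathbb 1\otimes x:x\in\mathbb R^n\},\qquad \operatorname{range}L=\{\boldsymbol v:\textstyle\sum_iv_i=0\},\qquad WL\succeq0.$$

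**PROOF.** See the Appendix. □

#### 3.2.2 Aggregate Reformulation

Recall that $\boldsymbol\xi_k=W\boldsymbol x_k$, and let

$$\boldsymbol s_k=\boldsymbol\xi_k+c(\boldsymbol v_k-W\boldsymbol g_k).\tag{4}$$

Completing the square in Step 2, we can write Steps 2–4 as

$$\boldsymbol x_{k+1}=\operatorname{prox}(\boldsymbol s_k),\tag{5a}$$

$$c\,\boldsymbol v_{k+1}=\boldsymbol s_k-\boldsymbol x_{k+1},\tag{5b}$$

$$\boldsymbol v_{k+1}-\boldsymbol g_{k+1}=\boldsymbol v_k-W\boldsymbol g_k.\tag{5c}$$

Define a map $T$ on pairs $\boldsymbol z=(\boldsymbol\xi,\boldsymbol y)\in\mathbb R^{Nn}\times\mathbb R^{Nn}$ by

$$T\boldsymbol z=(W\boldsymbol x,\ \boldsymbol y-L\boldsymbol x),\qquad\text{where}\quad\boldsymbol x=\operatorname{prox}(\boldsymbol s),\quad \boldsymbol s=W\boldsymbol\xi+L\boldsymbol y.\tag{6}$$

**Lemma 2 (Change of Variables)** *Let $\boldsymbol y_k=\boldsymbol\xi_k+c(\boldsymbol g_0+\dots+\boldsymbol g_k)$ and $\boldsymbol z_k=(\boldsymbol\xi_k,\boldsymbol y_k)$. For all $k\ge0$,*

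$$\boldsymbol s_k=W\boldsymbol\xi_k+L\boldsymbol y_k\qquad\text{and}\qquad\boldsymbol z_{k+1}=T\boldsymbol z_k.$$

**PROOF.** The quantity $\boldsymbol v_k-W\boldsymbol g_k$ equals $L\boldsymbol g_0$ at $k=0$. By (5c), it increases by $L\boldsymbol g_{k+1}$ from $k$ to $k+1$. Thus $c(\boldsymbol v_k-W\boldsymbol g_k)=L(\boldsymbol y_k-\boldsymbol\xi_k)$, and (4) becomes the first claim.

Next, (4), (5b) and (5c) give $c\,\boldsymbol g_{k+1}=\boldsymbol\xi_k-\boldsymbol x_{k+1}$, so

$$\boldsymbol y_{k+1}-\boldsymbol y_k=\boldsymbol\xi_{k+1}-\boldsymbol\xi_k+c\,\boldsymbol g_{k+1}=W\boldsymbol x_{k+1}-\boldsymbol x_{k+1}=-L\boldsymbol x_{k+1}.$$

Together with (5a) and $\boldsymbol\xi_{k+1}=W\boldsymbol x_{k+1}$, this is the second claim. □

#### 3.2.3 Convergence Analysis: Fixed Points

**Lemma 3 (Fixed Points)** *The map $T$ has a fixed point. Every fixed point $(\boldsymbol\xi,\boldsymbol y)$ satisfies $\boldsymbol\xi=\mathbb 1\otimes x^\star$ for a solution $x^\star$ of $\mathcal P$, and $L\boldsymbol y\in c\,\partial\boldsymbol\varphi(\boldsymbol\xi)$.*

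**PROOF.** In the notation of (6), $(\boldsymbol\xi,\boldsymbol y)$ is fixed if and only if $W\boldsymbol x=\boldsymbol\xi$ and $L\boldsymbol x=0$. Since $W+L=I$, this means $\boldsymbol x=\boldsymbol\xi$ and $L\boldsymbol\xi=0$. When $L\boldsymbol\xi=0$ we have $\boldsymbol s=\boldsymbol\xi+L\boldsymbol y$. By (1), the fixed points are therefore the solutions of

$$L\boldsymbol\xi=0,\qquad L\boldsymbol y\in c\,\partial\boldsymbol\varphi(\boldsymbol\xi).$$

By Lemma 1 and (3), a given $\boldsymbol\xi$ admits such a $\boldsymbol y$ exactly when $\boldsymbol\xi=\mathbb 1\otimes x^\star$ with $x^\star$ optimal. Assumption 2 provides such an $x^\star$. □

#### 3.2.4 Convergence Analysis: Firm Nonexpansiveness

**Lemma 4 (Firm Nonexpansiveness)** *For all $\boldsymbol z,\boldsymbol z'$,*

$$\|T\boldsymbol z-T\boldsymbol z'\|^2+\|(\boldsymbol z-T\boldsymbol z)-(\boldsymbol z'-T\boldsymbol z')\|^2\le\|\boldsymbol z-\boldsymbol z'\|^2.\tag{7}$$

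**PROOF.** Let $\Delta$ denote the value of a quantity in (6) at $\boldsymbol z$ minus its value at $\boldsymbol z'$. The two vectors on the left of (7) are

$$\boldsymbol a=(W\Delta\boldsymbol x,\ \Delta\boldsymbol y-L\Delta\boldsymbol x),\qquad\boldsymbol b=(\Delta\boldsymbol\xi-W\Delta\boldsymbol x,\ L\Delta\boldsymbol x).$$

Their sum is $\boldsymbol z-\boldsymbol z'$, so it suffices to show that $\boldsymbol a^\top\boldsymbol b\ge0$. Squaring $W+L=I$ gives $W^2+L^2=I-2WL$, whence

$$\begin{aligned}\boldsymbol a^\top\boldsymbol b&=\Delta\boldsymbol x^\top(W\Delta\boldsymbol\xi+L\Delta\boldsymbol y)-\Delta\boldsymbol x^\top(W^2+L^2)\Delta\boldsymbol x\\&=\Delta\boldsymbol x^\top(\Delta\boldsymbol s-\Delta\boldsymbol x)+2\,\Delta\boldsymbol x^\top WL\,\Delta\boldsymbol x.\end{aligned}\tag{8}$$

The first term is non-negative by (2), and the second by Lemma 1. □

### 3.3 Proof of Theorem 1

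Take a fixed point $\boldsymbol z^\star$ of $T$, which exists by Lemma 3. Lemmas 2 and 4 give

$$\|\boldsymbol z_{k+1}-\boldsymbol z^\star\|^2+\|\boldsymbol z_k-T\boldsymbol z_k\|^2\le\|\boldsymbol z_k-\boldsymbol z^\star\|^2.\tag{9}$$

Hence $\{\boldsymbol z_k\}$ is bounded and, summing over $k$, $\boldsymbol z_k-T\boldsymbol z_k\to0$. Since $T$ is continuous by (7), any cluster point of $\{\boldsymbol z_k\}$ is a fixed point.

Now choose $\boldsymbol z^\star=(\boldsymbol\xi^\star,\boldsymbol y^\star)$ in (9) to be such a cluster point. Then $\|\boldsymbol z_k-\boldsymbol z^\star\|$ is non-increasing and tends to zero along a subsequence, so $\boldsymbol z_k\to\boldsymbol z^\star$.

By Lemma 3, $\boldsymbol\xi^\star=\mathbb 1\otimes x^\star$ with $x^\star$ optimal. Lemma 2 and (5b) then yield

$$\boldsymbol x_{k+1}=W\boldsymbol x_{k+1}+L\boldsymbol x_{k+1}=\boldsymbol\xi_{k+1}+\boldsymbol y_k-\boldsymbol y_{k+1}\ \longrightarrow\ \mathbb 1\otimes x^\star,$$

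$$c\,\boldsymbol v_{k+1}=W\boldsymbol\xi_k+L\boldsymbol y_k-\boldsymbol x_{k+1}\ \longrightarrow\ L\boldsymbol y^\star\in c\,\partial\boldsymbol\varphi(\mathbb 1\otimes x^\star).$$

Read block by block, these are the two assertions of the theorem. □

**Remark 1** Theorem 1 still holds if Assumption 5 is weakened to $\mathcal W\succeq-\mu I$ with $0\le\mu<1/3$. That assumption was used only for the last term of (8). Put $\kappa=\mu/(1+\mu)<1/4$. Every eigenvalue $\lambda\in[-\mu,1]$ of $W$ satisfies $\lambda\ge-\kappa(1-\lambda)$, so $WL\succeq-\kappa L^2$. Then (8) gives

$$2\boldsymbol a^\top\boldsymbol b\ge-4\kappa\|L\Delta\boldsymbol x\|^2\ge-4\kappa\|\boldsymbol b\|^2.$$

Thus (7) and (9) hold with the factor $1-4\kappa>0$ in front of their second terms, and the rest of the proof is unchanged. This range is implicit in [3, Section 3.3], whose matrix inequalities also remain valid on it.

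## 4 Numerical example

We now show, in exact arithmetic, that Assumptions 1–4 alone do not imply convergence. The choice of period three was suggested by the construction of periodic orbits for feedback systems with a monotone nonlinearity in [11].

Take $N=2$, $n=1$, $f_1=f_2=0$, and

$$X_1=(-\infty,75],\qquad X_2=[-75,\infty),\qquad\mathcal W=\frac1{10}\begin{bmatrix}1&9\\9&1\end{bmatrix}.$$

Assumptions 1–4 hold, while $\mathcal W$ has the eigenvalue $-4/5$. Fix any $c>0$ and start from $x_{1,0}=-200$, $x_{2,0}=200$ and $v_{i,0}=g_{i,0}=0$.

By symmetry, the variables of agent 2 are the negatives of those of agent 1 at every iteration. Averaging therefore acts as multiplication by $-4/5$. Dropping the agent index, (4) and (5) read

$$s_k=-\tfrac45x_k+c\,v_k+\tfrac45c\,g_k,\qquad x_{k+1}=\min\{s_k,75\},$$

$$c\,v_{k+1}=s_k-x_{k+1},\qquad c\,g_{k+1}=-\tfrac45x_k-x_{k+1}.$$

The first iterates of agent 1 are the following.

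| $k$ | $x_k$ | $c\,v_k$ | $c\,g_k$ | $s_k$ |
|---|---|---|---|---|
| 0 | −200 | 0 | 0 | 160 |
| 1 | 75 | 85 | 85 | 93 |
| 2 | 75 | 18 | −135 | −150 |
| 3 | −150 | 0 | 90 | 192 |
| 4 | 75 | 117 | 45 | 93 |
| 5 | 75 | 18 | −135 | −150 |

The state at $k=5$ equals the state at $k=2$. The estimate of agent 1 therefore cycles through $75,-150,75$ forever, whatever the penalty parameter.

## 5 Conclusion

For convex problems over a fixed connected graph, under Assumptions 1–5, Proximal-Tracking iterates a firmly nonexpansive map whose fixed points encode the optimal solutions. Its convergence theorem then follows from the single identity (8). Some restriction on the spectrum of the consensus matrix is needed: the theorem holds when all eigenvalues exceed $-1/3$, and it can fail with an eigenvalue equal to $-4/5$. We have not determined the exact threshold.

## Appendix

### Proof of Lemma 1

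By Assumption 4,

$$\boldsymbol x^\top L\boldsymbol x=\tfrac12\sum_{i,j}w_{ij}\|x_i-x_j\|^2.$$

Hence $L\succeq0$ and, by Assumption 3, $L\boldsymbol x=0$ exactly when all the $x_i$ coincide. The range of the symmetric matrix $L$ is the orthogonal complement of this kernel, namely the vectors whose blocks sum to zero. Finally, $L\succeq0$ and Assumption 5 place every eigenvalue $\lambda$ of $W$ in $[0,1]$. The symmetric matrix $WL=W-W^2$ thus has eigenvalues $\lambda(1-\lambda)\ge0$. □
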